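# Adaptive Sampling in On-Policy Tabular Q(σ): Limits on the Rate of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The $Q(\sigma)$ algorithm interpolates between Sarsa and Tree-backup through a degree of sampling, $\sigma$. Whether a good choice of $\sigma$ can accelerate convergence has been both asserted and disputed. We study the largest exponent $\beta$ for which on-policy tabular $n$-step $Q(\sigma)$ can approach the optimal action values at rate $t^{-\beta}$. Our setting is a finite discounted MDP with two-valued rewards and non-increasing step sizes of order at least $1/t$, and our bounds hold for almost every vector of mean rewards. Sarsa and Tree-backup cannot exceed $1/3$. If $\sigma$ may depend on the sampled action, the limit is $2/5$ for every $n$. If $\sigma$ may also be revised in light of the later rewards in a backup, the limit is one of $2/5, 4/9, 8/17,\dots$ or $1/2$, selected by an explicit recursion on the transition graph. The limits for these two adaptive rules are exact when the graph is strongly connected and all actions in a state have the same possible successors, and every listed value occurs. In such MDPs, the recursion also decides whether the optimal values can be learned while every action is taken a positive fraction of the time.

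## The Range of Rules for Choosing σ

On-policy control methods evaluate the policy that they follow, including its exploration. To learn the optimal action values, they are usually run with a policy that is *greedy in the limit with infinite exploration* (Singh et al. 2000). Exploring less reduces their bias, but leaves fewer samples of the suboptimal actions. $Q$-learning (Watkins 1989) has no such conflict, and under suitable conditions its error is of order $t^{-1/2}$ up to an iterated logarithm (Szepesvári 1997).

$Q(\sigma)$ (Sutton and Barto 2018; De Asis et al. 2018) mixes the sampled backup of Sarsa with the expected backup of Tree-backup (Precup, Sutton, and Singh 2000). De Asis et al. proved that its one-step form converges under policies that are greedy in the limit. They argued that $\sigma$ can be chosen to speed up this convergence, and suggested letting it depend on states, recent rewards, or learning progress. Nan (2019) tested a rule based on TD errors.

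Daley and Chan (2022) reached the opposite conclusion. They showed that the expected one-step update does not depend on $\sigma$, and that $\sigma=0$ minimizes its variance. Their calculation treats $\sigma$ as independent of the sampled action. In the pseudocode of De Asis et al., however, $\sigma$ is stored after the action is selected, so more adaptive rules are available.

Other related analyses do not cover these rules. Zou, Xu, and Liang (2019) bound the distance of Sarsa from a fixed point determined by its exploration. Rowland, Dabney, and Munos (2020) prove a trade-off among the bias, variance, and contraction of an off-policy update.

In this paper, we bound the rate of convergence over all rules for choosing $\sigma$ and all exploration policies, under a mild condition on the step sizes. We then match the bounds for adaptive rules in MDPs whose possible transitions do not depend on the action and form a strongly connected graph. The answer depends on what is known when $\sigma$ is chosen.

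## MDPs and Atomic Backups

We consider a continuing, finite *Markov decision process* (MDP) with discount factor $\gamma\in(0,1)$ and transition probabilities $p(s'|x)$, where $x=(s,a)$ is a state-action pair. Action sets may depend on the state. A *decision state* has at least two actions, and we assume that one exists.

The reward for $x$ takes one of two distinct fixed values, independently of the next state. Its mean $r(x)$ lies strictly between them and is unknown to the agent. "Almost every $r$" refers to Lebesgue measure. We write $q_*$, $v_*$, and $\pi_*$ for the optimal values and policy, and $\|\cdot\|$ for the maximum norm.

The *transition graph* has an edge $s\to s'$ if some action can lead from $s$ to $s'$. Paths in it may repeat states. We call the MDP *slippery* if this graph is strongly connected and all actions in a state have the same possible successors. Any MDP with a strongly connected graph becomes slippery if the environment occasionally executes a random action's transition.

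At time $t$, the agent observes $S_t$, chooses a distribution $\pi_t$, and draws $A_t$ from it. Let $X_t=(S_t,A_t)$. The agent then backs up $X_{t-n}$ from its table $Q_t$. Number the positions in this backup $0,\dots,n$. The $Q(\sigma)$ return is $G=G_0$, where $G_n=Q_t(X_n)$ and, for $i=n,\dots,1$,

$$
\begin{aligned}
Y_i&=\sigma_iG_i+(1-\sigma_i)\Big[\pi_i(A_i)G_i+\sum_{a\ne A_i}\pi_i(a)Q_t(S_i,a)\Big],\\
G_{i-1}&=R_i+\gamma Y_i,
\end{aligned}\tag{1}
$$

with each $\sigma_i\in[0,1]$. For a step size $\alpha_t\in(0,1]$, the update is

$$
Q_{t+1}(X_{t-n})=Q_t(X_{t-n})+\alpha_t\,[G-Q_t(X_{t-n})].\tag{2}
$$

Since $Y_i$ is a convex combination, the tables stay bounded and $G$ is $\gamma$-Lipschitz in the table.

## Three Kinds of Sampling Rule

An *agent* chooses its policies, step sizes, and degrees of sampling from its history and private randomness. We distinguish three increasingly broad kinds of rule:

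- A *preset* rule fixes $\sigma_t$ before $A_t$ is drawn. This includes Sarsa, Expected Sarsa, Tree-backup, and decay schedules.
- A *stored* rule fixes $\sigma_t$ after $A_t$ is drawn, but before $R_{t+1}$ and $S_{t+1}$ are seen.
- A *hindsight* rule chooses $\sigma_1,\dots,\sigma_n$ afresh for each backup, at the time of the update.

Suppose the agent explores with probability $\epsilon$. A preset rule then has a bias of order $\epsilon$. A stored rule can use $\sigma=1$ after a greedy action and $\sigma=0$ otherwise. It loses order $\epsilon$ with probability $\epsilon$, so its bias has order $\epsilon^2$. For $n=1$, a convenient rule of this type takes the larger of the two extreme targets:

$$
G=R_1+\gamma\max\Big\{Q_t(X_1),\ \sum_a\pi_1(a)Q_t(S_1,a)\Big\}.\tag{3}
$$

The same switch appears in the upgoing return of Vinyals et al. (2019).

## Ambiguous States

A hindsight rule can also raise the return, by selecting whichever backup turned out better. Such selection is a familiar source of overestimation. Here it can cancel the bias from exploration, provided that sampled returns sometimes rank the actions incorrectly.

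An *$h$-step outcome* of $x$ is a possible value of

$$R_1+\dots+\gamma^{h-1}R_h+\gamma^hq_*(X_h)$$

when $X_0=x$ and all later actions are optimal. A state $s$ is *$h$-ambiguous* if it has a suboptimal action $a$ such that either

- some $h$-step outcome of $(s,a)$ is greater than $v_*(s)$, or
- some $h$-step outcome of $(s,\pi_*(s))$ is less than $q_*(s,a)$.

Each $h$-step outcome is an average of $(h+1)$-step outcomes, so ambiguity persists as $h$ grows. We call $r$ *generic* if optimal actions are unique and these comparisons have no ties for $h<n$. Almost every $r$ is generic.

An exploratory action lowers the backups of the preceding $n$ states, whereas an ambiguous state can raise at most the preceding $n-1$. The following sets record which states can recover their losses.

Let $\mathcal S_0$ contain all states. Call a path $s_0\to\dots\to s_n$ a *$k$-path* if $s_0,\dots,s_{n-1}\in\mathcal S_k$, and define

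$$
\mathcal S_{k+1}=\{s_h:\ 1\le h\le n-1,\ \ s_0\to\dots\to s_n\text{ is a $k$-path},\ \ s_n\text{ is $h$-ambiguous}\}.\tag{4}
$$

These sets decrease to a limit $\mathcal S_\infty$. Let $K$ be the least $k\ge1$ for which some decision state is not the end of any $k$-path, with $K=\infty$ if there is no such $k$. Finally, let

$$
\beta_K=\frac1{2+2^{-K}}.
$$

Thus $\beta_1=2/5$, $\beta_2=4/9$, $\beta_3=8/17$, and $\beta_\infty=1/2$. When $n=1$, we always have $K=1$.

## The Rate of Q(σ)

Our first result does not require the MDP to be slippery. The agent may know everything about the MDP except $r$.

**Theorem 1.** *Consider any $n$-step $Q(\sigma)$ agent whose step sizes satisfy the following conditions with probability 1:*

1. *The successive step sizes used for each pair are non-increasing.*
2. *$\inf_t t\alpha_t>0$.*

*Let $\beta_*=1/3$ for a preset rule, $\beta_*=2/5$ for a stored rule, and $\beta_*=\beta_K$ for a hindsight rule. Then, for almost every $r$, with probability 1,*

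$$\limsup_{t\to\infty}\ t^\beta\|Q_t-q_*\|=\infty\qquad\text{for every }\beta>\beta_*.$$

The conditions admit constant step sizes, and polynomial decay with exponent at most 1 in either time or visit count. The preset bound reflects the usual balance between forced exploration and estimation error, and serves as a benchmark for the other two.

Algorithm 1 shows that the hindsight bound is tight. It uses $\sigma$ to steer the table toward a separately computed estimate. Its purpose is to certify the bound, and we do not propose it as a practical method.

> **Algorithm 1: Hindsight $Q(\sigma)$ for a target exponent $\beta\in(0,1/2)$**
>
> Let $k\ge1$ be least with $\beta_k>\beta$, and fix $\omega\in(\max\{2\beta,1/2\},\,2\beta_k)$.
>
> **For** each block of times $[T,2T)$, where $T=8,16,\dots$:
> - Set $\alpha=T^{-\omega}$, $\delta=T^{-\beta_k}$, and $\epsilon^{(j)}=\delta^{2^{-j-1}}/\log T$.
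> - Compute the optimal values $\hat q$, an optimal policy $\hat\pi$, and the sets (4) for the empirical MDP.
> - Let the *level* of a state be the largest $j\le k-1$ for which it lies in $\mathcal S_j$.
> - **For** each time $t$ in the block:
>   - If $S_t$ has one action, or any of the last $n$ actions departed from $\hat\pi$, follow $\hat\pi$.
>   - Otherwise, let $j$ be the lowest level among $S_{t-n},\dots,S_{t-1}$. Pick $a\ne\hat\pi(S_t)$ uniformly, and let $\pi_t$ put mass $\epsilon^{(j)}$ on $a$ and the rest on $\hat\pi(S_t)$.
>   - If $Q_t(X_{t-n})<\hat q(X_{t-n})$, update with the degrees of sampling that maximize (1). Otherwise, update with every $\sigma_i=1$.

**Theorem 2.** *In a slippery MDP with generic $r$, each of the following achieves $\|Q_t-q_*\|=O(t^{-\beta})$ with probability 1:*

1. *Algorithm 1, for any $n$ and $0<\beta<\beta_K$.*
2. *Algorithm 1 with its sampling rule replaced by the stored rule $\sigma_t=\mathbf 1\{A_t=\hat\pi(S_t)\}$, for any $n$ and $0<\beta<2/5$.*
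3. *The model-free one-step rule (3), for $0<\beta<2/5$, with the same step sizes and an ordinary $\epsilon$-greedy policy with respect to $Q_t$, where $\epsilon=T^{-1/5}$.*

These agents are greedy in the limit, and their step sizes satisfy the conditions of Theorem 1. The index $K$ also determines whether exploration has to vanish at all.

**Theorem 3.** *Consider a slippery MDP with generic $r$.*

1. *Suppose $K<\infty$. For any agent satisfying the step-size conditions, on almost every run with $Q_t\to q_*$, some pair has limiting visit frequency zero.*
2. *Suppose $K=\infty$. For each $\beta\in(0,1/2)$, a variant of Algorithm 1 with a sufficiently small constant exploration parameter has, with probability 1, error $O(t^{-\beta})$ and positive lower visit frequency for every pair.*

The proofs are in the appendix. When every state offers a choice, the recursion reduces to a simple test.

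**Corollary.** *If every state of a slippery MDP is a decision state, the supremum of the exponents achievable with hindsight is $1/2$ when every state has a predecessor in $\mathcal S_1$, and $2/5$ otherwise.*

## Examples

In the last two examples, transitions do not depend on the action. Each state has a default action with reward values $0$ and $(1-\gamma)/4$. A decision state also has either a *plain* action with reward values $-2$ and $-1$, or a *risky* action with reward values $-3$ and $1$ and mean below $-1/2$.

The default action is optimal, and all its outcomes lie in $[0,1/4]$. The other actions have negative values. For every $h\ge1$, a state is therefore $h$-ambiguous exactly when it has a risky action.

### One State

Take one state and two actions with rewards in $\{0,1\}$ and different means. The worse action can earn more than the mean of the better one, so the state is 1-ambiguous. Sarsa is limited to exponent $1/3$, rule (3) approaches $2/5$, and two-step hindsight backups approach $1/2$.

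### Ring

Arrange $m$ decision states in a directed cycle, with a risky action at one state and plain actions at the others. If $n\le m$, the risky state is outside $\mathcal S_1$, and the exponent is $2/5$. If $n>m$, every state is in $\mathcal S_1$, and the exponent is $1/2$. One additional step of backup thus changes the rate of convergence.

### Ladder

Take states $z,1,\dots,m$, with edges $z\to1$, $i\to i+1$ for $i<m$, and $i\to z$ for every $i$. The only decision state is $z$, which has a risky action. For $n=2$ and $k\ge1$, we have $\mathcal S_k=\{k,\dots,m\}$. A $k$-path ends at $z$ exactly when $k\le m-1$, so $K=m$. Hence every exponent $\beta_m$ occurs on an open set of mean rewards.

## Discussion

These results reconcile the earlier claims about $\sigma$. A preset rule leaves the exploration bias in place, in agreement with Daley and Chan (2022). A stored rule can give a polynomial speed-up, as De Asis et al. (2018) hoped. In slippery MDPs, however, no longer backup or more elaborate stored rule improves on the exponent of (3).

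The intermediate exponents come from repeated square roots. A tolerance $\delta$ for bias permits exploration at rate $\delta^{1/2}$. At an ambiguous state, that exploration supplies an upward correction of order $\delta^{1/2}$, which permits exploration at rate $\delta^{1/4}$ further along the trajectory. The hardest decision state ends up with rate $\delta^{2^{-K}}$. Since accuracy $\delta$ needs about $\delta^{-2}$ samples, the exponent is $\beta_K$.

The step-size conditions have a real role. An agent free to discard every one-step update that is followed by an exploratory action would be performing $Q$-learning updates.

## Conclusions

We bounded the acceleration that a choice of $\sigma$ can give on-policy tabular $Q(\sigma)$, and showed that the bounds for stored and hindsight rules are exact in slippery MDPs with generic rewards. Several questions remain. Our results identify exponents and leave logarithmic factors open. Theorem 1 need not be tight when the possible successors depend on the action. Finally, our constructions for $n>1$ use an empirical model, and it would be useful to have model-free rules with the same exponents.

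## Appendix

### Notation and Preliminaries

We first check that almost every $r$ is generic. For a fixed deterministic policy $\pi$, each excluded tie is an affine equation in $r$. A tie between $a$ and $\pi(s)$ is broken by changing $r(s,a)$. A tie involving an $h$-step outcome, with $h\ge1$, is broken by adding a small $c$ to all means, which moves its two sides by $\gamma^hc/(1-\gamma)$ and $c/(1-\gamma)$. The ties therefore lie in finitely many hyperplanes.

Fix a generic $r$, and let $g(s,a)=v_*(s)-q_*(s,a)$. Let $\kappa>0$ be smaller than every positive gap $g$ and every margin in the comparisons defining $h$-ambiguity for $h<n$. Positive constants $c$ and $C$ may change between lines.

Let $I_t$ indicate that $A_t$ is suboptimal, and let $\epsilon_t$ be the mass that $\pi_t$ puts on suboptimal actions. Define

$$\xi_t=R_{t+1}+\gamma v_*(S_{t+1})-q_*(X_t),$$

which has conditional mean zero.

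Within a backup, let $G^*$ be the return (1) computed from $q_*$. Expanding the recursion gives

$$
G^*-q_*(X_0)=\sum_{i=0}^{n-1}E_i(\xi_i-\gamma\lambda_{i+1}),\tag{5}
$$

where

$$
E_i=\prod_{j=1}^i\gamma[\sigma_j+(1-\sigma_j)\pi_j(A_j)],\qquad
\lambda_i=\sigma_ig(X_i)+(1-\sigma_i)\sum_a\pi_i(a)g(S_i,a)\ge0.
$$

Let $J$ be the first position in $\{1,\dots,n\}$ with a suboptimal action. If there is none, put $J=\infty$ and $\epsilon_J=0$. With $m=\min\{J,n\}$, define for $0\le i\le m$

$$
W_i=\sum_{j=i+1}^m\gamma^{j-i-1}R_j+\gamma^{m-i}v_*(S_m).
$$

Then $W=W_0$ is the cut return of Watkins (1989), and $W-q_*(X_0)=\sum_{i<n}\gamma^i\xi_i\mathbf 1\{J>i\}$.

We use two standard facts, each of which holds with probability 1.

**(A)** For a bounded non-negative adapted sequence, the partial sums and the partial sums of the conditional means are each $O(1+\text{the other})$ (Freedman 1973).

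**(B)** For bounded martingale differences, every sum of $N$ consecutive terms among the first $t$ is $O(\sqrt{N\log t})$, uniformly. This follows from Azuma's inequality, a union bound, and the Borel–Cantelli lemma.

Fact (B) applies to $W-q_*(X_0)$ along the successive visits to a pair, by treating each position $i$ separately. For stored rules it also applies to $\sum_iE_i\xi_i$, since $E_i$ is fixed before $\xi_i$ is observed.

### Proof of Theorem 1

Call position $i\ge1$ *ambiguous* if $S_i$ is $(n-i)$-ambiguous. Position $n$ is never ambiguous. Let $L$ be the sum of $\epsilon_i+I_i$ over the ambiguous positions.

**Lemma 1.** *For every possible trajectory and all $\sigma_1,\dots,\sigma_n\in[0,1]$,*

$$G^*\le W-\gamma^n\kappa\epsilon_J+CL.$$

*Proof.* If a suboptimal action occurs at an ambiguous position, then $L\ge1$ and the claim follows from boundedness. Suppose that none does.

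Let $H_h(x)$ be the largest $h$-step outcome of $x$, so $H_h(x)\ge q_*(x)$. We show by backward induction that

$$G_i\le H_{n-i}(X_i),\qquad Y_i\le H_{n-i}(S_i,\pi_*(S_i)).$$

The first inequality holds at $i=n$. It implies the second, because $Y_i$ averages $G_i$ with numbers at most $v_*(S_i)$, and $G_i\le v_*(S_i)-\kappa$ whenever $A_i$ is suboptimal. The second implies the first at $i-1$.

If $J\le n$, then $Y_J$ puts weight at most $1-\epsilon_J$ on $v_*(S_J)$, and the rest on numbers at most $v_*(S_J)-\kappa$. If $J=\infty$, then $Y_n\le v_*(S_n)$. In both cases, $Y_m\le v_*(S_m)-\kappa\epsilon_J$.

Put $W_i'=W_i-\gamma^{m-i}\kappa\epsilon_J$. A second backward induction gives

$$Y_i\le W_i'+C\sum_{j\ge i,\ j\text{ ambiguous}}\epsilon_j\qquad(1\le i\le m).$$

The case $i=m$ was just shown. For $i<m$, the action $A_i$ is optimal, and $Y_i$ averages $G_i$ with suboptimal values $q_*(S_i,a)$ of total weight at most $\epsilon_i$. At an ambiguous position, this adds at most $C\epsilon_i$ to $G_i$. At any other position, $W_i$ is an average of $(n-i)$-step outcomes of $X_i$, so $W_i'\ge W_i-\kappa\ge q_*(S_i,a)$. Averaging then preserves the bound inherited by $G_i$. The lemma follows from $G^*=R_1+\gamma Y_1$. ∎

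Let $N_t(x)$ count the visits to $x$ before time $t$, and define

$$e_t=\sup_{u\ge t}\|Q_u-q_*\|,\qquad \Phi(t)=\sqrt{t\log t}+\sum_{u\le t}e_u.$$

Set $\theta=1$, $1/2$, or $2^{-K}$ for preset, stored, or hindsight rules, respectively. Then $\beta_*=1/(2+\theta)$.

**Lemma 2.** *With probability 1, some pair $x$ satisfies $N_t(x)=O\big(t\,(\Phi(t)/t)^\theta\big)$.*

*Proof.* Fix a pair. Let $t_i$ be the time of its $i$th update, $z_i$ its signed error before that update, $a_i=1/\alpha_{t_i}$, and $a_0=0$. The bracketed terms in (2), over its first $l$ updates, sum to

$$\sum_{i\le l}a_i(z_{i+1}-z_i)=a_lz_{l+1}-\sum_{i\le l}(a_i-a_{i-1})z_i.$$

The $a_i$ are non-decreasing and $O(t_i)$, and $e_t$ is non-increasing. A second summation by parts bounds this expression by $O(\sum_{u\le t_l}e_u)$. Replacing the table by $q_*$ changes the bracketed term of the backup starting at time $\tau$ by $O(e_\tau)$. (This is also true when TD errors are stored from tables up to $n$ steps old.) Hence, for every $x$,

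$$
\sum_{\tau<t:\ X_\tau=x}\big(G^*_\tau-q_*(x)\big)=O(\Phi(t)).\tag{6}
$$

*Preset and stored rules.* Equations (5) and (6) with fact (B) give $\sum_{u<t}\lambda_u=O(\Phi)$. For a preset rule, $\lambda_u$ has conditional mean at least $\kappa\epsilon_u$, so (A) gives $\sum I_u=O(\Phi)$.

For a stored rule, $\lambda_u\ge\kappa I_u\epsilon_u$, so (A) gives $\sum\epsilon_u^2=O(\Phi)$. The Cauchy–Schwarz inequality and (A) then give $\sum I_u=O(\sqrt{t\Phi})$.

*Hindsight rules.* The claim is trivial if $K=\infty$. Otherwise, let $M_k(t)$ count the backups that start before $t$ in a state outside $\mathcal S_k$ and have $J\le n$. In particular, $M_0=0$.

Write $\sum'$ for a sum over the backups that start before $t$ outside $\mathcal S_{k+1}$. Lemma 1, (6), and (B) give

$$\textstyle\sum'\epsilon_J=O\big(\Phi+\sum'L\big).$$

Apply (A) to each position. It shows that $\sum'L=O(1+Z)$, where $Z$ counts suboptimal actions at ambiguous positions in these backups.

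Consider one such action, at position $i$ and time $u\ge n$. Let $s_0,\dots,s_n$ be $S_{u-n},\dots,S_u$, and put $h=n-i$. Then $s_n$ is $h$-ambiguous, while $s_h\notin\mathcal S_{k+1}$. By (4), one of $s_0,\dots,s_{n-1}$ lies outside $\mathcal S_k$. Apart from boundedly many boundary terms, the action therefore belongs to a backup counted by $M_k$. It follows that $Z\le n^2M_k+O(1)$, and

$$\textstyle\sum'\epsilon_J=O(\Phi+M_k).$$

Just before the action at position $i$ is drawn, the conditional means of $\mathbf 1\{J=i\}$ and $\epsilon_i\mathbf 1\{J=i\}$ are $\epsilon_i\mathbf 1\{J\ge i\}$ and $\epsilon_i^2\mathbf 1\{J\ge i\}$. Using (A) for both, with Cauchy–Schwarz between them, gives

$$M_{k+1}=O\Big(\sqrt{t(\Phi+M_k)}\Big).$$

Since $\Phi/t$ is bounded, induction yields $M_k=O(t(\Phi/t)^{2^{-k}})$ for $k\ge1$.

Finally, take a decision state that ends no $K$-path. Every suboptimal action taken there after time $n$ belongs to a backup counted by $M_K$. Such actions number at most $nM_K+O(1)$. ∎

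The remaining step averages over the unknown mean, as in classical arguments against superefficiency (Le Cam 1953).

Fix $x$ and all the other means, and give $r(x)$ a uniform prior. Generate the successive rewards of each pair in advance. Define

$$\hat r_t=Q_t(x)-\gamma\sum_{s'}p(s'|x)\max_aQ_t(s',a),$$

so that $|\hat r_t-r(x)|\le2\|Q_t-q_*\|$.

Let $T_l$ be the time at which $x$ is selected for the $(l+1)$th time. Put $\tilde r_l=\hat r_{T_l}$ if $T_l<\infty$. Otherwise let $\tilde r_l$ be $\lim_t\hat r_t$ if this exists, and $0$ if it does not. In each case, $\tilde r_l$ depends only on the first $l$ rewards of $x$ and on randomness independent of these rewards and of $r(x)$.

Bounding the posterior density by its maximum gives

$$
P\big(|\tilde r_l-r(x)|\le y\big)\le Cy\sum_{j=0}^l\max_{z\in[0,1]}\binom ljz^j(1-z)^{l-j}\le Cy\sqrt l.
$$

The last step uses Stirling's bound $O\big(\sqrt{l/(j(l-j))}\big)$ for the terms with $0<j<l$. By Borel–Cantelli, for every $\nu>0$,

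$$
|\tilde r_l-r(x)|>l^{-1/2-\nu}\quad\text{for all large powers of two }l.\tag{7}
$$

By Fubini's theorem, for almost every $r$, (7) holds for all pairs with probability 1.

Suppose that $\|Q_t-q_*\|=O(t^{-\beta})$ on such a run, for some $\beta>\beta_*$. If $\theta>0$, we may decrease $\beta$ so that $\beta<1/2$, and then $\Phi(t)=O(t^{1-\beta})$. Lemma 2 gives a pair with $N_t(x)=O(t^{1-\beta\theta})$, which also holds when $\theta=0$.

Every $T_l$ is finite, since otherwise $\tilde r_l=r(x)$ for all large $l$, contradicting (7). Evaluating both bounds at $t=T_l$ gives

$$\beta\le(1/2+\nu)(1-\beta\theta).$$

Letting $\nu\to0$ gives $\beta\le1/(2+\theta)=\beta_*$, a contradiction. ∎

### Proof of Theorem 2

In block $[T,2T)$, put $\rho=T^{-\beta}$, and divide the block into $\lceil\log^2T\rceil$ nearly equal parts.

**Lemma 3.** *Let $\alpha=T^{-\omega}$ with $\omega>2\beta$. Suppose that each update of a pair $x$ has an associated number $U$ with*

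$$|G-q_*(x)-U|\le\gamma\|Q_t-q_*\|.$$

*Then $\|Q_t-q_*\|=O(t^{-\beta})$, provided that the following hold for every $x$ in all late blocks:*

1. *Each part contains at least $T^\omega\log T$ updates of $x$.*
2. *Any $N$ consecutive updates of $x$ that all start below $q_*(x)-\rho$ have $\sum U\ge-(N+1/\alpha)\rho$. Any $N$ that all start above $q_*(x)+\rho$ have $\sum U\le(N+1/\alpha)\rho$.*

*Proof.* Consider the period from the start of a part to the end of its block. Let $E$ be the largest error in this period, and suppose $E\ge8\rho/(1-\gamma)$. Put $E'=(1+\gamma)E/2$.

Call a maximal sequence of consecutive updates of $x$ in this period an *excursion* if they all start below $q_*(x)-E'$. Its first $N$ updates raise $Q(x)$ by at least

$$\alpha\Big(\sum U+N(E'-\gamma E)\Big)\ge\alpha N(1-\gamma)E/4-\rho.$$

An excursion therefore never goes more than $\rho$ below its starting value, and it contains at most $12/((1-\gamma)\alpha)$ updates. The symmetric statements hold above $q_*(x)+E'$.

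A single update moves the table by $O(\alpha)\le\rho$. An excursion that was not already in progress at the start of the period thus has error at most $E'+2\rho\le(3+\gamma)E/4$. By condition 1, any initial excursion ends within the first part.

Dropping one part consequently reduces $E$ by the factor $(3+\gamma)/4$, until $E<8\rho/(1-\gamma)$. The tables are bounded and there are at least $\log^2T$ parts, so the error at the end of each late block is $O(\rho)$. Applied to the whole of the next block, the same excursion bounds give

$$E\le\max\{8\rho/(1-\gamma),\ \|Q_T-q_*\|+\rho\}=O(\rho).\qquad∎$$

Recall that $\delta=T^{-\beta_k}$. We have $\delta\log T=o(\rho)$ and $(\log^2T)/\rho=o(\rho/\alpha)$. By the inequality of arithmetic and geometric means, condition 2 follows from one-sided bounds of size

$$
C(\delta N+\sqrt N)\log T.\tag{8}
$$

The at most $n$ backups that cross a block boundary contribute $O(1)$, which (8) absorbs.

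**Part 1.** Since $\beta<\beta_K$, we have $k\le K$. Divide each block into *stretches* of $|\mathcal S_0|+2n$ steps. The MDP is slippery, so from any history the agent can, within a stretch, follow $\hat\pi$ to the start of any given path $s_0\to\dots\to s_n$ and then along it. This has probability at least a constant $c>0$.

Exploration at the end of such a path has probability at least $T^{-1/4}/\log T$ if $s_n$ is a decision state. By (A), every pair is visited infinitely often, so the empirical MDP converges to the true one and eventually has the same supports. By genericity, $\hat\pi=\pi_*$ and the computed levels are correct in all late blocks. The estimates below are conditional on this being so at the start of the block.

Every decision state ends a $(k-1)$-path. Each pair is therefore visited in a stretch with conditional probability at least $c\epsilon^{(k-1)}$. Since $T\delta^{2^{-k}}=T^{2\beta_k}$, Chernoff bounds and Borel–Cantelli give at least $cT^{2\beta_k}/\log^3T$ visits in every late part. This proves condition 1.

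By (B), the empirical rewards and transition probabilities then have error at most $T^{-\beta_k}$ times a power of $\log T$. The optimal values are Lipschitz in these quantities, so $\|\hat q-q_*\|\le\rho$ in all late blocks.

An update that starts above $q_*(x)+\rho$ therefore uses $\sigma_i=1$ throughout. For updates of this type, take $U=G^*-q_*(x)$. Equation (5) gives $U\le\sum_i\gamma^i\xi_i$, and (B) gives (8).

An update that starts below $q_*(x)-\rho$ maximizes the return. For updates of this type, take $U=\max_\sigma G^*-q_*(x)$, which is valid because a maximum of $\gamma$-Lipschitz functions is $\gamma$-Lipschitz. For every backup, define

$$\Delta=\max_\sigma G^*-W.$$

Fact (B) controls $W-q_*(x)$, so it remains to bound sums of $\Delta$ from below. If $x$ is suboptimal, the next $n$ actions are deterministically optimal, and $\Delta=0$.

Now let $x=(s,\pi_*(s))$, where $s$ has level $j$. Choosing $\sigma_i=1$ for $i<J$, and $\sigma_J=0$ if $J\le n$, gives

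$$
|G^*-W|\le C\epsilon_J.\tag{9}
$$

Thus $\Delta\ge-C\epsilon_J$. In the $n$ steps after $s$, the exploration probability is at most $\epsilon^{(j)}$. The negative parts of $\Delta$, over the visits to $x$ in one stretch, therefore have conditional expected sum at most

$$
C(\epsilon^{(j)})^2=C\delta^{2^{-j}}/\log^2T.\tag{10}
$$

For $j=0$, this is at most $C\delta$.

For $j\ge1$, definition (4) supplies a $(j-1)$-path with $s=s_h$ and $s_n$ $h$-ambiguous. Let $a$ be an action that witnesses this ambiguity. With probability at least $c$, the agent follows this path within the stretch and then gives $a$ a probability $\epsilon\ge\epsilon^{(j-1)}$. In the backup from $s$, the state $s_n$ has position $n-h$, and $h$ rewards follow it. There are two cases.

- Suppose $(s_n,a)$ has an outcome above $v_*(s_n)$. With further probability at least $c\epsilon$, the agent takes $a$ and obtains that outcome. Setting every $\sigma_i=1$ shows that $\Delta\ge\gamma^n\kappa$.
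- Suppose the optimal action has an outcome below $q_*(s_n,a)$. With further probability at least $c$, the agent acts optimally and obtains that outcome. Setting $\sigma_{n-h}=0$ and the other $\sigma_i=1$ shows that $\Delta\ge\gamma^n\kappa\epsilon$.

In either case, the positive parts of $\Delta$ have expected sum at least

$$c\epsilon^{(j-1)}=c\delta^{2^{-j}}/\log T,$$

which exceeds (10) for large $T$.

At every level, the sum of $\Delta$ over the visits to $x$ in a stretch thus has conditional mean at least $-C\delta$. This sum is bounded, and is determined by the end of the following stretch. Apply (B) to the even and odd stretches separately. Over any interval of length $l$ in a late block, the sum of $\Delta$ is then at least $-C(\delta l+\sqrt{l\log T})$.

The optimal pair $x$ is visited with probability at least $c$ in each stretch. By Borel–Cantelli, the gaps between its visits are $O(\log T)$, so $N$ consecutive visits span $l=O(N\log T)$ steps. This gives (8), and Lemma 3 applies.

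**Part 2.** Here $k=1$, so every level is zero. Once $\hat\pi=\pi_*$, the stored rule satisfies (9). Take $U=G^*-q_*(x)$. The visit counts are as in Part 1, and the argument for level zero gives (8) in both directions.

**Part 3.** Write the return (3) as

$$G=R_1+\gamma\max_aQ_t(S_1,a)-\gamma\ell.$$

Here $\ell=0$ if $A_1$ is greedy, and $0\le\ell\le C\epsilon$ otherwise. Its conditional mean is at most $C\epsilon^2=C\delta$, where $\delta=T^{-2/5}$. Taking $U=\xi_0-\gamma\ell$, fact (B) gives (8).

Every pair is visited with probability at least $c\epsilon$ in each stretch. Each late part therefore contains at least $cT^{4/5}/\log^2T$ of its updates. Since $\omega<4/5$, Lemma 3 applies. ∎

### Proof of Theorem 3

If $Q_t\to q_*$, then $\Phi(t)/t\to0$. For $K<\infty$, Lemma 2 gives the first claim.

For $K=\infty$, modify Algorithm 1 as follows. Set $\delta=T^{-1/2}$, and take $\omega\in(\max\{2\beta,1/2\},1)$. When exploration is permitted, use probability $\eta\le1/2$ if the preceding $n$ states all lie in the computed set $\mathcal S_\infty$. Otherwise use $\epsilon^{(0)}$.

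As before, the computed policy and sets are eventually correct. Every decision state ends a path whose first $n$ states lie in $\mathcal S_\infty$. Every pair is therefore visited with probability at least $c\eta$ in each stretch. This gives positive lower frequencies, condition 1 of Lemma 3, and $\|\hat q-q_*\|\le\rho$ in late blocks.

For an optimal pair at a state outside $\mathcal S_\infty$, the expected loss (10) is at most $C\delta$. At a state in $\mathcal S_\infty$, it is at most $C\eta^2$. Because $\mathcal S_\infty$ is a fixed point of (4), the two cases in Part 1 give an expected gain of at least $c\eta$ there. These constants do not depend on $\eta$, so the gain exceeds the loss when $\eta$ is small enough for the given MDP. The rest of Part 1 applies unchanged. ∎

### Proof of the Corollary

If some state has no predecessor in $\mathcal S_1$, then $K=1$.

Otherwise, take $s\in\mathcal S_1$ and a path witnessing this, with $s=s_h$. Ambiguity persists as $h$ grows, so $s_h,\dots,s_{n-1}$ all lie in $\mathcal S_1$. Replace $s_0,\dots,s_{h-1}$ by successive predecessors in $\mathcal S_1$. The new path shows that $s\in\mathcal S_2$, so $\mathcal S_k=\mathcal S_1$ for every $k\ge1$. Taking successive predecessors also shows that every state ends a $k$-path. Hence $K=\infty$, and Theorems 1 and 2 give the result. ∎
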